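\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta}

\title{Optimal Differentially Private Cox Regression\\ by Sanitizing the Partial Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cox regression is the standard way to measure how explanatory variables affect survival. It is hard to make private, because one patient belongs to many risk sets and can dominate all of them. The best existing algorithm therefore adds noise that is exponential in the norm of the coefficients. In this work, we construct a convex function that equals the negative log partial likelihood around its minimizer, and whose gradient has bounded sensitivity for all coefficients and all data sets. We obtain a polynomial-time $\epsilon$-differentially private algorithm that reproduces the unregularized Cox estimate within $O(\Delta d/(\lambda\epsilon))$, whenever this quantity is below an inverse polylogarithmic threshold. Here $d$ is the dimension, $\lambda$ is the smallest eigenvalue of the observed information, and $\Delta$ is essentially the largest Cox--Snell residual. We prove that this error is optimal up to a constant factor, and we do the same for concentrated privacy. When the model holds, $\Delta$ is logarithmic in the sample size for every coefficient vector, baseline hazard and censoring pattern. The results include the discrete-time logit model with an unrestricted baseline, with no dependence on the number of time intervals.
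\end{abstract}

\section{Introduction}

Survival analysis relates the time until an event, such as death or relapse, to explanatory variables such as age and treatment. What a medical study usually publishes is the coefficient vector of a Cox regression \cite{cox72}. This vector is computed from sensitive records, so we would like to publish it under differential privacy \cite{dmns} while changing it as little as possible.

Nguy\^en and Hui \cite{nh} began the study of this problem with a discrete-time model whose baseline hazard is a spline. Their perturbation approaches add noise proportional to the number of time intervals, and they need a regularizer whose bias dominates the error in the reported experiments. Their sampling approach avoids this bias by passing each patient's loss through a bounded \emph{sanitizer}. The sanitized loss is not convex, and the resulting sampler has no formal privacy guarantee. They left Cox regression as an open problem.

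Cox regression has an additional difficulty: the partial likelihood is not a sum over patients. A patient with a high predicted risk who survives for a long time affects the term of every failure in between. Hung and Yu \cite{hy} bound this effect and obtain minimax rates up to logarithmic factors. Their noise is proportional to $e^{2\|\beta\|}\log n$ for $n$ patients and coefficients $\beta$, and their analysis treats $\|\beta\|$, the baseline hazard and the fraction of patients at risk as constants. The factor $e^{2\|\beta\|}$ is the hazard ratio between the two most extreme patients that the data domain allows. It exceeds $20{,}000$ at $\|\beta\|=5$.

In this paper, we show that the cost of privacy is governed by a different quantity, the largest number of failures that the fitted model attributes to one patient. We call this number the patient's \emph{exposure}. Our sanitizer lowers the risk score of each patient just enough to keep the exposure below a cap $v$. These corrections interact, since lowering one score raises the exposure of everyone else. The main step is to prove that the interaction never amplifies a change in the data. The sanitized objective stays convex, and it has the same minimizer as the original one if the cap is large enough.

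Our contributions are the following.
\begin{itemize}
\item We construct a convex sanitized partial likelihood whose gradient has sensitivity at most $4(v+1)$ on all of $\R^d$. It allows arbitrary ties, censoring and delayed entry (Theorem~\ref{thm:sens}).
\item We give a polynomial-time algorithm whose distance to the non-private estimate is $O(\Delta d/(\lambda\epsilon))$ under pure privacy and $O(\Delta\sqrt{d/\rho}/\lambda)$ under $\rho$-concentrated privacy. It needs no bound on the coefficients (Theorem~\ref{thm:main}). At a polylogarithmic cost, it does not need to know $\Delta$ or $\lambda$ either (Theorem~\ref{thm:adapt}).
\item We prove matching lower bounds, which hold for ordinary right-censored data (Theorem~\ref{thm:lower}).
\item We show that $\Delta=O(\log n)$ under the model, assuming only that the information is large enough for the non-private estimate to be accurate (Theorem~\ref{thm:model}).
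\item We extend the algorithm to time-varying covariates. The exponential dependence on $\|\beta\|$ becomes linear, and in the continuous-time model it remains only in the required amount of information (Theorem~\ref{thm:tv}).
\end{itemize}

Section~\ref{sec2} reviews earlier work and definitions, and Section~\ref{sec3} presents the regression model. Section~\ref{sec4} introduces the sanitizer, which Section~\ref{sec5} turns into private algorithms. Section~\ref{sec6} evaluates their accuracy, and Section~\ref{sec7} concludes.

\section{Related Work}\label{sec2}

Yu et al.\ \cite{yu} protect Cox regression by a linear projection, without a formal guarantee. The closest works are \cite{nh} and \cite{hy}. The latter also treats federated data and cumulative hazards, which we do not, and \cite{hy2} studies private tests. Asi, Duchi and Talwar \cite{adt} calibrate noise to the observed information for losses that are sums over individuals.

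Several general methods can be applied to an estimator with large sensitivity. Subsample-and-aggregate gives first-order efficiency for i.i.d.\ data under conditions on the bias \cite{smith}, but it needs an accurate fit on each of many small blocks. The extension theorem of \cite{bcsz}, the inverse sensitivity mechanism \cite{ad} and black-box wrappers \cite{lrst} do not run in polynomial time in general. To our knowledge, no earlier polynomial-time method attains the optimal distance to the Cox estimate.

Our sanitizer builds on several ideas. Bednarski \cite{bed} and Sasieni \cite{sas} weight the partial likelihood to control its asymptotic influence function, whereas privacy needs a bound for every finite data set. Penalized offsets for individual observations are used in robust regression \cite{so}. The nearest idea in privacy is to cap the flow through each vertex of a graph \cite{knrs}. In particular, Raskhodnikova and Smith \cite{rs} prove $\ell_1$-stability of the degrees given by a convex flow problem. Theorem~\ref{thm:sens} is a result of that kind for the flow from failures to patients defined by the partial likelihood. The optimization methods of Section~\ref{sec5} are adapted from known ones, which we credit there.

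\subsection{Differential Privacy}

Two data sets of size $n\ge3$ are \emph{neighbors} if they differ in one record. All parts of a record are protected.

\begin{definition}[\cite{dmns,bs}]
An algorithm $\A$ is \emph{$\epsilon$-differentially private} if $\Pr(\A(\D)\in O)\le e^\epsilon\Pr(\A(\D')\in O)$ for all neighbors $\D,\D'$ and all events $O$. It is \emph{$\rho$-zCDP} (concentrated privacy) if, for all neighbors and all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $\A(\D)$ and $\A(\D')$ is at most $\rho\alpha$.
\end{definition}

We treat both notions together, with $\epsilon,\rho\le1$, and say \emph{private} for either. We use these facts from \cite{dmns,bs}. Budgets add under adaptive composition. If two data sets differ in $m$ records, the Kullback--Leibler divergence of the outputs is at most $m\epsilon$, respectively $m^2\rho$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

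Fix a failure probability $\gamma\le1/2$. We define a noise vector $\xi\in\R^d$ and its scale $\nu\ge1$ by
\[
\begin{array}{lll}
\text{pure privacy:}&\operatorname{pdf}(\xi)\propto e^{-\epsilon\|\xi\|},&\nu=(d+\ln(1/\gamma))/\epsilon,\\[2pt]
\text{zCDP:}&\xi\sim\mathcal N(0,\mathbb I/(2\rho)),&\nu=\sqrt{(d+\ln(1/\gamma))/\rho}.
\end{array}
\]
For $0<a\le1$, adding $\xi/a$ to a statistic of Euclidean sensitivity $1$ uses at most a share $a$ of the budget. Chernoff bounds for the Gamma and chi-squared distributions give
\begin{equation}\label{eq:tail}
\Pr(\|\xi\|>4s\nu)\le\gamma e^{-s}\qquad(s\ge1).
\end{equation}
Throughout, $C,C_1,C_2$ are sufficiently large absolute constants. Running times count operations on real numbers.

\subsection{Survival Data}

The record of patient $j$ consists of covariates $x_{jt}\in\R^d$ with $\|x_{jt}\|\le1$, a set $A_j$ of times at which the patient is observed to survive, and at most one failure time, which is later than all of $A_j$. Time may be discrete or continuous. For right-censored data, $A_j$ is an initial segment, and other sets describe delayed entry. The covariates are \emph{fixed} if the data domain only allows $x_{jt}=x_j$.

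At time $t$, the \emph{cases} $E_t$ are the patients who fail, and the \emph{controls} are the patients with $t\in A_j$. Together they form the risk set $R_t$. Let $k_t=|E_t|$, and let $y_{jt}$ indicate that $j\in E_t$. All sums over $t$ run over the times with $k_t\ge1$. Note that $\sum_tk_t\le n$.

\section{Cox Regression Model}\label{sec3}

\subsection{Partial Likelihood}

In discrete and continuous time respectively, the hazard is modeled as
\begin{equation}\label{eq:model}
\operatorname{logit}h(t\mid x)=\alpha_t+\beta^\top x_t,\qquad h(t\mid x)=h_0(t)\exp(\beta^\top x_t),
\end{equation}
where the baselines $\alpha_t$ and $h_0$ are unrestricted. The first model contains that of \cite{nh}. In both, conditioning on $R_t$ and $k_t$ removes the baseline \cite{cox72,cox75}. Write $\theta_{jt}=\beta^\top x_{jt}$ for the \emph{scores}. The negative log partial likelihood is
\begin{equation}\label{eq:L}
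L(\beta)=\sum_t\ln\sum_{S\subseteq R_t,\ |S|=k_t}\exp\Big(\sum_{j\in S}\theta_{jt}-\sum_{j\in E_t}\theta_{jt}\Big).
\end{equation}
Without ties, $k_t=1$ and this is the usual Cox objective.

Let $S_t$ be a random $k_t$-subset of $R_t$ with probability proportional to $\exp(\sum_{j\in S}\theta_{jt})$. Put $p_{jt}=\Pr(j\in S_t)$ and, for $j\ne l$, $w_{jlt}=-\operatorname{Cov}(1_{j\in S_t},1_{l\in S_t})$. Since $|S_t|$ is constant,
\begin{equation}\label{eq:grad}
\nabla L=\sum_t\sum_{j\in R_t}(p_{jt}-y_{jt})x_{jt},\qquad
\nabla^2L=\sum_t\sum_{j<l}w_{jlt}(x_{jt}-x_{lt})(x_{jt}-x_{lt})^\top .
\end{equation}

\begin{definition}
The \emph{exposure} of patient $j$ is $r_j(\beta)=\sum_{t\in A_j}p_{jt}$. If $L$ has a unique minimizer $\hb=\hb(\D)$, let
\[
\Delta(\D)=\max\{1,\ \max_jr_j(\hb)\},\qquad\lambda(\D)=\lambda_{\min}(\nabla^2L(\hb)).
\]
The class $\CC(\Delta,\lambda)$ consists of the data sets with $\Delta(\D)\le\Delta$ and $\lambda(\D)\ge\lambda$.
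\end{definition}

Without ties, $r_j(\hb)$ is the Cox--Snell residual of patient $j$, less the term of the patient's own failure, which is at most $1$. The objective is not divided by $n$, so $\lambda(\D)$ typically grows linearly in $n$. As in \cite{nh}, we measure accuracy by the distance to $\hb$. Privacy is required for all data sets, inside or outside $\CC(\Delta,\lambda)$.

\subsection{Basic Properties}

We first consider one risk set, drop the index $t$, and treat the scores as free variables. The law of $S$ is known as rejective sampling \cite{hajek}. We need bounds that are uniform in the number of ties.

\begin{lem}\label{lem:subset}
Let $0<k<|R|$.
\begin{enumerate}
\item[(a)] For $j\ne l$, $0<w_{jl}\le e^{-|\theta_j-\theta_l|}$.
\item[(b)] For $\emptyset\ne I\subsetneq R$, the sum $\sum_{j\in I}p_j$ is strictly increasing in $\theta_l$ for $l\in I$, and decreasing in $\theta_l$ for $l\notin I$.
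\item[(c)] If every score changes by at most $s$, then $p_j$ changes by a factor of at most $e^{2s}$, and $w_{jl}$ by a factor of at most $2e^{10s}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T$ be an independent copy of $S$. Condition on $S\cap T$ and on the symmetric difference $U$, and write $|U|=2m$. Then $S\setminus T$ is a uniform $m$-subset of $U$. If $j,l\in U$, the product $(1_{j\in S}-1_{j\in T})(1_{l\in S}-1_{l\in T})$ has conditional mean $-1/(2m-1)$, and the event $\{j\in S\setminus T,\ l\in T\setminus S\}$ has conditional probability $m/(2(2m-1))$. The unconditional mean of the product is $-2w_{jl}$. Hence, with $P_{jl}=\Pr(j\in S,\,l\notin S)$,
\begin{equation}\label{eq:w}
w_{jl}=\E\,\frac{1_{j\in S\setminus T,\ l\in T\setminus S}}{|S\setminus T|}=P_{jl}P_{lj}\,\E\frac1{1+Y},
\end{equation}
where $0/0=0$. Here $Y=|S'\setminus T'|$, and $S',T'$ are independent $(k-1)$-subsets of $R\setminus\{j,l\}$ drawn with the same scores. Since $P_{jl}/P_{lj}=e^{\theta_j-\theta_l}$, part (a) follows.

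Differentiation gives $\partial p_j/\partial\theta_l=-w_{jl}$ for $l\ne j$, and $\partial p_j/\partial\theta_j=p_j(1-p_j)=\sum_{l\ne j}w_{jl}$. This proves (b). It also shows that, in (c), the log-odds of $p_j$ move by at most $2s$. So each of $p_j$, $1-p_j$ and $p_j(1-p_j)$ changes by a factor of at most $e^{2s}$. We apply this to the conditional laws as well. Then $P_{jl}=p_j\Pr(l\notin S\mid j\in S)$ changes by a factor of at most $e^{4s}$, and $V=\E Y=\sum_i\Pr(i\in S')\Pr(i\notin S')$ by a factor of at most $e^{2s}$.

By (a), the events $\{i\in S'\setminus T'\}$ have nonpositive pairwise correlations, so $\operatorname{Var}Y\le V$. Taking expectations in
\[
\frac1{1+Y}=\frac1{1+V}-\frac{Y-V}{(1+V)^2}+\frac{(Y-V)^2}{(1+V)^2(1+Y)}
\]
gives $\frac1{1+V}\le\E\frac1{1+Y}\le\frac2{1+V}$. Together with \eqref{eq:w}, this proves (c).
\end{proof}

\begin{lem}\label{lem:L}
For every data set:
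\begin{enumerate}
\item[(a)] $\|\nabla L\|\le2n$ and $0\preceq\nabla^2L\preceq2n\mathbb I$, even if constants are added to the scores.
\item[(b)] If $\|\beta-\beta'\|\le1/10$, then $r_j(\beta')\le2r_j(\beta)$ and $\nabla^2L(\beta')\succeq\frac16\nabla^2L(\beta)$.
\item[(c)] If $\hb$ exists, then $\lambda(\D)\|\hb\|^2\le n^3$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{eq:grad}, since $\sum_jp_{jt}=k_t$ and $\sum_{j<l}w_{jlt}\le k_t/2$. Part (b) is Lemma~\ref{lem:subset}(c) with $s=1/10$. For (c), the quantity $\hb^\top\nabla^2L(\hb)\hb$ is a sum of at most $n^3$ terms $w_{jlt}(\theta_{jt}-\theta_{lt})^2$. Each is at most $1$ by Lemma~\ref{lem:subset}(a).
\end{proof}

\section{Proposed Sanitizer}\label{sec4}

\subsection{Sanitized Partial Likelihood}

We give each patient an offset $u_j\ge0$, which is subtracted from the patient's score whenever the patient is a control. The scores of cases are left unchanged. For a cap $v\ge1$ and a parameter $\kappa\ge0$, let
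\[
\Phi(\beta,u)=\sum_t\ln\sum_{S\subseteq R_t,\ |S|=k_t}\exp\Big(\sum_{j\in S}\theta_{jt}-\sum_{j\in E_t}\theta_{jt}-\sum_{j\in S\setminus E_t}u_j\Big)+\sum_j\Big(vu_j+\frac\kappa2u_j^2\Big).
\]
The \emph{sanitized partial likelihood} is
\[
F(\beta;\D)=\min_{u\ge0}\Phi(\beta,u).
\]
The minimum exists because $\Phi\ge v\sum_ju_j$. We take $\kappa=0$ for fixed covariates.

To compare this with the $\tanh$ sanitizer of \cite{nh}, consider a patient whose loss is a cumulative hazard $H$. The function $\min_{u\ge0}(e^{-u}H+vu)$ equals $H$ up to $v$, and equals $v+v\ln(H/v)$ afterwards. Thus small losses are unchanged, and large losses grow logarithmically, which preserves convexity in the scores.

In this section, $p_{jt}$ and $r_j$ are computed after subtracting optimal offsets. The optimality conditions for $u$ are
\begin{equation}\label{eq:kkt}
r_j\le v+\kappa u_j,\qquad\text{with equality if }u_j>0.
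\end{equation}
For a closed convex set $\Omega$, let $F_\Omega$ equal $F$ on $\Omega$ and $+\infty$ elsewhere.

\begin{lem}\label{lem:F}
\begin{enumerate}
\item[(a)] $F$ is convex and differentiable. Its gradient is $\nabla F=\sum_{t,j}(p_{jt}-y_{jt})x_{jt}$, and this gradient is $2n$-Lipschitz.
\item[(b)] Let $\D\in\CC(\Delta,\lambda)$ and $v\ge2\Delta$. Then $F=L$ and $\nabla F=\nabla L$ within distance $1/10$ of $\hb$, so $\hb$ minimizes $F$. If $\hb\in\Omega$ and $F_\Omega$ has a subgradient $g$ at $\beta$ with $\|g\|<\lambda/60$, then $\|\beta-\hb\|\le6\|g\|/\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\Phi$ is jointly convex, so $F$ is convex. If $u$ is optimal at $\beta$, then $\Phi(\cdot,u)$ lies above $F$, touches it at $\beta$, and has Hessian at most $2n\mathbb I$. A convex function with such an upper bound at every point is differentiable, has the same gradient as the bound at the touching point, and is $2n$-smooth. This proves (a).

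Within distance $1/10$ of $\hb$, Lemma~\ref{lem:L}(b) shows that $u=0$ satisfies \eqref{eq:kkt}. This gives the first claim of (b). Write $\beta=\hb+se$ with $s>0$ and $\|e\|=1$, and let $s'=\min(s,1/10)$. By convexity and Lemma~\ref{lem:L}(b),
\[
\|g\|\ge g^\top e\ge\nabla F(\beta)^\top e\ge\nabla L(\hb+s'e)^\top e\ge\lambda s'/6 .
\]
If $\|g\|<\lambda/60$, then $s'=s$, and the claim follows.
\end{proof}

\subsection{Sensitivity Guarantee}

\begin{thm}\label{thm:sens}
Let $\D$ and $\D'$ be any neighboring data sets.
\begin{enumerate}
\item[(a)] For fixed covariates and $\kappa=0$,
\[
\|\nabla F(\beta;\D)-\nabla F(\beta;\D')\|\le4(v+1)\qquad\text{for every }\beta\in\R^d.
\]
\item[(b)] For time-varying covariates, let $W\ge1$ and $\kappa=v/W$. Suppose that, at $\beta$ and in both data sets, $\theta_{jt}-\theta_{lt}\le W-\ln n$ whenever $j$ is a control and $l$ is a case at time $t$. Then the same difference is at most $36vW$.
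\end{enumerate}
\end{thm}

\begin{proof}
Fix $\beta$. It suffices to prove half of each bound for the deletion of one record $i$. Let $\D_1$ be $\D$ with $A_i$ emptied, and let $\D_2$ be $\D$ without record $i$.

Passing from $\D$ to $\D_1$ amounts to lowering the scores of $i$ at its control times to $-\infty$. If $i$ does not fail, then $\D_1$ and $\D_2$ have the same objective. Otherwise, we can view $\D_2$ as $\D_1$ with the score of $i$ at its failure time $t$ raised to $+\infty$. Indeed, $i$ then belongs to $S_t$ surely, the term $p_{it}-y_{it}$ vanishes, and the other patients share $k_t-1$ places.

Thus, in each of the ordered pairs $(\D,\D_1)$ and $(\D_2,\D_1)$, the second system arises from the first by lowering the scores on a set $Z$ of entries $(i,t)$ and re-optimizing the offsets. We use primes for the second system. The weak forms of Lemma~\ref{lem:subset}(b) extend to infinite scores by continuity. Let
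\[
\omega=\sum_{(i,t)\in Z}(p_{it}-p'_{it}).
\]
We have $\omega\le r_i$ for the first pair and $\omega\le1$ for the second.

\smallskip\noindent\textbf{Step 1: no other offset decreases.}
Suppose that $I=\{j\ne i:u'_j<u_j\}$ is nonempty. For $j\in I$ we have $u_j>0$, so \eqref{eq:kkt} gives
\begin{equation}\label{eq:contra}
r_j=v+\kappa u_j\ge v+\kappa u'_j\ge r'_j.
\end{equation}
Move from the first system to the second in two stages. First, update the scores on $Z$ and the offsets outside $I$. This only lowers scores other than the control scores of $I$, so $\sum_{j\in I}r_j$ does not decrease, by Lemma~\ref{lem:subset}(b). Next, update the offsets in $I$, which raises the control scores of $I$. Each $j\in I$ has $r_j>0$, so it is a control at some failure time, and the cases at that time now have finite scores. By Lemma~\ref{lem:subset}(b), the sum $\sum_{j\in I}r_j$ strictly increases. This contradicts \eqref{eq:contra}. Therefore $u'_j\ge u_j$ for all $j\ne i$.

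\smallskip\noindent\textbf{Step 2: no other patient loses mass.}
By Step 1, every score is at most as large in the second system as in the first. A case entry $(l,t)\notin Z$ keeps its own score, so $p'_{lt}\ge p_{lt}$. For the same reason, $r'_j\ge r_j$ if $j\neq i$ and $u'_j=u_j$. If $u'_j>u_j$, then \eqref{eq:kkt} gives $r'_j=v+\kappa u'_j$ and $r_j\le v+\kappa u_j$. In both situations,
\[
r'_j-r_j\ge\kappa(u'_j-u_j)\ge0\qquad(j\ne i).
\]
The total mass at each time is $k_t$ in both systems. Hence
\begin{equation}\label{eq:conserve}
\sum_{j\ne i}(r'_j-r_j)+\sum_{\text{case entries }(l,t)\notin Z}(p'_{lt}-p_{lt})=\omega,
\end{equation}
and every term on the left is nonnegative.

\smallskip\noindent\textbf{Step 3: fixed covariates.}
By Lemma~\ref{lem:F}(a) and \eqref{eq:conserve}, the gradient changes by $-\omega x_i$ plus a nonnegative combination of covariates with total weight $\omega$. The change has norm at most $2\omega$. Since $r_i\le v$, the two pairs together contribute at most $2(v+1)$. This proves (a).

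\smallskip\noindent\textbf{Step 4: time-varying covariates.}
We first bound the exposures in $\D$ and in $\D_2$. A $k_t$-subset that contains a control $j$ omits some case. Exchanging $j$ for the first omitted case multiplies the weight of the subset by at least $ne^{u_j-W}$, and this map is at most $k_t$-to-one. Hence $p_{jt}\le(k_t/n)e^{W-u_j}$ and $r_j\le e^{W-u_j}$. If $u_j>0$, then $r_j\ge1$. It follows that
\begin{equation}\label{eq:ubound}
u_j\le W\qquad\text{and}\qquad r_j\le v+\kappa W=2v.
\end{equation}
For a control entry with $j\ne i$, the own score falls by $u'_j-u_j$ and no other score rises. So $p'_{jt}\ge e^{-(u'_j-u_j)}p_{jt}$. By Step 2, the total decrease over all entries is at most
\[
\omega+\sum_{j\ne i}r_j(u'_j-u_j)\le\omega+2v\omega/\kappa=\omega(1+2W).
\]
The total increase equals the total decrease. The two pairs therefore change the gradient by at most $2(2v+1)(1+2W)\le18vW$. This proves (b).
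\end{proof}

\section{Perturbation Approaches}\label{sec5}

\subsection{Iterated Output Perturbation}

\subsubsection{Proposed Algorithm}

Let $G$ bound the sensitivity of $\nabla F$ on a public closed convex set $\Omega$. For fixed covariates, we take
\[
v=2\Delta,\qquad\kappa=0,\qquad G=8v,\qquad\Omega=\R^d.
\]
Our basic step is output perturbation \cite{cms}. Let $\Psi$ be $F$ plus a public quadratic that is $\Lambda$-strongly convex. The procedure $\textsf{NoisyMin}(\Psi,\Lambda,a)$ deterministically computes a point within $G/\Lambda$ of the minimizer of $\Psi$ on $\Omega$, and adds $3G\xi/(a\Lambda)$ to it. By \eqref{eq:tail}, for every $s\ge1$,
\begin{equation}\label{eq:step}
\text{its distance to the minimizer is at most }\frac{13sG\nu}{a\Lambda},\text{ except with probability }\gamma e^{-s}.
\end{equation}

Algorithm~\ref{alg1} centers its regularizers at earlier outputs, so that their bias disappears. Lines 1--4 use recursive regularization \cite{az,abggmu} to locate $\hb$. Lines 5--6 refine the location, in the manner of iterative localization \cite{fkt}.

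\begin{algorithm}[ht]
\caption{$\A_{\sf Cox}$: Iterated Output Perturbation}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Objective $F(\cdot;\D)$, domain $\Omega$, sensitivity $G$, information level $\lambda\le 2n$
\ENSURE $\tb$
\STATE $a\gets1/2$, \ $K\gets\lceil3\log_2n\rceil$, \ $c_0\gets0$, \ $\Lambda_k\gets2^k/n^2$ for $0\le k\le K$
\FOR{$k=0$ to $K$}
\STATE $c_{k+1}\gets\textsf{NoisyMin}\big(F+\sum_{j\le k}\frac{\Lambda_j}2\|\cdot-c_j\|^2,\ \Lambda_k,\ \frac a{K+1}\big)$
\ENDFOR
\STATE $c\gets c_{K+1}$
\FOR{$j=\max\{1,\lceil\log_4(\lambda/(G\nu))\rceil\}$ down to $1$}
\STATE $c\gets\textsf{NoisyMin}\big(F+\frac\lambda{48}\|\cdot-c\|^2,\ \frac\lambda{24},\ 2^{-j-1}\big)$
\ENDFOR
\STATE Output $\tb\gets c$
\end{algorithmic}
\end{algorithm}

The algorithm solves $O(\log n)$ convex problems in $(\beta,u)$. The inner sums in $\Phi$ are elementary symmetric polynomials, which dynamic programming evaluates in polynomial time. Since $\|\nabla F\|\le2n$, the optimal $\beta$ is within $2n/\Lambda$ of the minimizer of the quadratic on $\Omega$. The argument for \eqref{eq:ubound} gives $u_j\le2\|\beta\|+\ln n$. An objective error of $G^2/(2\Lambda)$ is sufficient, so the ellipsoid method implements $\textsf{NoisyMin}$ in polynomial time on every data set.

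\subsubsection{Privacy Guarantee}

\begin{thm}\label{thm:priv}
Algorithm~\ref{alg1} is private, whether or not $\D\in\CC(\Delta,\lambda)$.
\end{thm}

\begin{proof}
Fix the earlier outputs, and let $\beta,\beta'$ be the exact minimizers in one call on two neighbors. Adding their first-order optimality conditions gives $\Lambda\|\beta-\beta'\|^2\le G\|\beta-\beta'\|$. The computed points are therefore within $3G/\Lambda$ of each other, so the call uses at most its stated share of the budget. The shares sum to at most $1$.
\end{proof}

\subsubsection{Accuracy Guarantee}

In the next two lemmas, we assume that $\D\in\CC(\Delta,\lambda)$, $\lambda\ge1$, $v\ge2\Delta$, $G\ge1$ and $\hb\in\Omega$.

\begin{lem}\label{lem:locate}
Run Lines 1--4 with any share $0<a\le1$, and let $\zeta=C_1G\nu\ln^3n/a$. With probability at least $1-\gamma/4$, both of the following hold. If $\lambda\ge70\zeta$, then $\|c-\hb\|\le1/10$. If $\Omega=\R^d$, then $\|\nabla F(c)\|\le2\zeta$.
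\end{lem}

\begin{proof}
Let $\beta_k$ be the exact minimizer in round $k$. Apply \eqref{eq:step} with $s=\ln(4K+4)$, and put $\eta=13s(K+1)G\nu/a$. With probability at least $1-\gamma/4$, we have $\|c_{k+1}-\beta_k\|\le\eta/\Lambda_k$ for all $k$.

The constrained objective of round $k+1$ has the subgradient $\Lambda_{k+1}(\beta_k-c_{k+1})$ at $\beta_k$. Strong convexity gives $\|\beta_{k+1}-\beta_k\|\le\eta/\Lambda_k$. Summing the geometric series, we get $\|\beta_K-c_j\|\le6\eta/\Lambda_j$ for $1\le j\le K$. Since $\hb$ minimizes $F$, Lemma~\ref{lem:L}(c) gives $\|\beta_0\|\le\|\hb\|\le n^2$, and so $\|\beta_K-c_0\|\le(1+2\eta)/\Lambda_0$.

The vector $g=\sum_{j\le K}\Lambda_j(c_j-\beta_K)$ is a subgradient of $F_\Omega$ at $\beta_K$. It satisfies $\|g\|\le1+(6K+2)\eta\le\zeta$. Also $\|c-\beta_K\|\le\eta/n\le\zeta/(2n)$. If $\lambda\ge70\zeta$, then Lemma~\ref{lem:F}(b) and $\lambda\le2n$ give $\|c-\hb\|\le7\zeta/\lambda\le1/10$. If $\Omega=\R^d$, then $g=\nabla F(\beta_K)$, and Lemma~\ref{lem:F}(a) gives the gradient bound.
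\end{proof}

\begin{lem}\label{lem:refine}
Suppose that $\lambda\ge CG\nu$ and that $\|c-\hb\|\le1/10$ before Line 5. Then $\|\tb-\hb\|\le CG\nu/\lambda$ with probability at least $1-\gamma/4$.
\end{lem}

\begin{proof}
Consider a round with $\|c-\hb\|\le1/10$, and let $\beta$ be its exact minimizer. Then $g=\frac\lambda{24}(c-\beta)$ is a subgradient of $F_\Omega$ at $\beta$. Since $\hb$ minimizes $F$, we have $\|c-\beta\|\le\|c-\hb\|$. Lemma~\ref{lem:F}(b) now gives $\|\beta-\hb\|\le\|c-\hb\|/4$.

Put $\sigma=G\nu/\lambda$, and let $J$ be the number of rounds. By \eqref{eq:step} with $s=j+1$, the error added in round $j$ is $O(j2^j\sigma)$ for all $j$, except with probability $\sum_{j\ge1}\gamma e^{-j-1}\le\gamma/4$. This error is $O(\sqrt\sigma\ln(1/\sigma))$, which is at most $3/40$ for large $C$. So the distance stays at most $1/10$ throughout. The final distance is at most $4^{-J}+\sum_j4^{1-j}O(j2^j\sigma)=O(\sigma)$.
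\end{proof}

Combining Theorems~\ref{thm:sens}(a) and~\ref{thm:priv} with the two lemmas, for $G=16\Delta$, proves our main result.

\begin{thm}\label{thm:main}
For fixed covariates, Algorithm~\ref{alg1} is private and runs in polynomial time. If $\D\in\CC(\Delta,\lambda)$ and $\lambda\ge C\Delta\nu\ln^3n$, then with probability at least $1-\gamma$,
\[
\|\tb-\hb\|\le\frac{C\Delta\nu}\lambda .
\]
\end{thm}

\subsection{Automatic Choice of Parameters}

Lines 1--4 do not use $\lambda$. Algorithm~\ref{alg2} runs them for several caps and selects one by Lepski's method \cite{lepski}. We write $F_v$ for the objective with cap $v$ and $\kappa=0$. Its gradient is Lipschitz, so finite differences compute it to the required accuracy.

\begin{algorithm}[ht]
\caption{$\A_{\sf Auto\text{-}Cox}$: Automatic Choice of the Cap}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE Data set $\D$ with fixed covariates, privacy budget, failure probability $\gamma$
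\ENSURE $\tb$
\STATE $\mathcal V\gets\{2,4,\dots,2^{\lceil\log_2n\rceil+1}\}$, \ $a\gets1/(2|\mathcal V|)$, \ $\tau\gets C_2\nu\ln^4n$
\FOR{$v\in\mathcal V$}
\STATE Obtain $c_v$ from Lines 1--4 of Algorithm~\ref{alg1}, with $F_v$, $\Omega=\R^d$, $G=8v$ and share $a$
\STATE Compute $T_v=\max_{v'\in\mathcal V,\,v'\ge v}\|\nabla F_{v'}(c_v)\|/(8v')$ within error $1$
\STATE Add $3\xi/a$ to the result, with a one-dimensional $\xi$, to obtain $\tilde T_v$
\ENDFOR
\STATE Output $\tb\gets c_v$ for the smallest $v$ with $\tilde T_v\le\tau$, or $0$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:adapt}
Algorithm~\ref{alg2} is private and runs in polynomial time. On every data set with $\lambda(\D)\ge C\Delta(\D)\nu\ln^4n$, with probability at least $1-\gamma$,
\[
\|\tb-\hb\|\le\frac{C\Delta(\D)\,\nu\ln^4n}{\lambda(\D)}.
\]
\end{thm}

\begin{proof}
Given $c_v$, the statistic $T_v$ has sensitivity at most $1$ by Theorem~\ref{thm:sens}(a). Its computed value has sensitivity at most $3$. Privacy follows by composition.

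Since $1\le\Delta(\D)\le n$, some $v^*\in\mathcal V$ lies in $[2\Delta(\D),4\Delta(\D)]$. By \eqref{eq:tail} and Lemma~\ref{lem:locate}, the following hold together with probability at least $1-\gamma$: $|\tilde T_v-T_v|\le\tau/2$ for all $v$, $\|c_{v^*}-\hb\|\le1/10$, and $\|\nabla F_{v^*}(c_{v^*})\|\le4v^*\tau$.

By Lemma~\ref{lem:F}(b), all $F_{v'}$ with $v'\ge v^*$ have the same gradient at $c_{v^*}$. So $T_{v^*}\le\tau/2$, and the selected cap $v$ is at most $v^*$. It has $T_v\le3\tau/2$, which implies $\|\nabla F_{v^*}(\tb)\|\le12v^*\tau$. Another application of Lemma~\ref{lem:F}(b) finishes the proof.
\end{proof}

\subsection{Time-Varying Covariates}

\begin{thm}\label{thm:tv}
For time-varying covariates and public $\Delta,\lambda,B,M\ge1$, there are private polynomial-time algorithms with the following guarantees. Let $\D\in\CC(\Delta,\lambda)$, $\|\hb\|\le B$ and $\lambda\ge C\Delta(B+\ln n)\nu\ln^3n$.
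\begin{enumerate}
\item[(a)] With probability at least $1-\gamma$, $\|\tb-\hb\|\le C\Delta(B+\ln n)\nu/\lambda$.
\item[(b)] Suppose that the data domain excludes ties, for example by ordering equal times by patient index. Suppose also that $\hb^\top(x_{jt}-x_{lt})\le M$ whenever $j$ is a control and $l$ is the case at time $t$. Then with probability at least $1-\gamma$, $\|\tb-\hb\|\le C\Delta(M+\ln n)\nu/\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), let $\Omega$ be the ball of radius $B$ around $0$. Take $v=2\Delta$, $W=2B+\ln n$, $\kappa=v/W$ and $G=36vW$. Then apply Theorems~\ref{thm:sens}(b) and~\ref{thm:priv} and Lemmas~\ref{lem:locate} and~\ref{lem:refine}.

For (b), we may assume $M\le2B$. Run Lines 1--4 as in (a), and call the result $\bar c$. In Lines 5--6, let $\Omega$ be the unit ball around $\bar c$, and replace the score of each control by
\[
\theta_{jt}=\beta^\top x_{jt}-\max\{0,\ \bar c^\top(x_{jt}-x_{lt})-M-1\},
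\]
where $l$ is the case at time $t$. On every data set, the hypothesis of Theorem~\ref{thm:sens}(b) now holds on $\Omega$ with $W=M+3+\ln n$. We set $\kappa$ and $G$ accordingly. The proof of that theorem still applies, because $\nabla_\beta\theta_{jt}=x_{jt}$ and deleting a patient changes no other score at a remaining failure time. This gives privacy. On the given data set, all the corrections vanish once $\|\bar c-\hb\|\le1/10$. Lemma~\ref{lem:refine} then gives the bound.
\end{proof}

\section{Theoretical Evaluation}\label{sec6}

This section answers two questions. (1) Can any private algorithm be more accurate? (2) How large is the error when the data follow the model?

\subsection{Optimal Trade-off between Privacy and Accuracy}

Let $\nu_0=d/\epsilon$ for pure privacy and $\nu_0=\sqrt{d/\rho}$ for zCDP. We use a packing argument, as in \cite{ht,bs}.

\begin{thm}\label{thm:lower}
There is a polynomial $n_0$ such that the following holds for $d\ge2$, $\Delta\ge1$, $\lambda\ge\Delta\nu_0$ and $n\ge n_0(d,\Delta,\lambda)$. For every private algorithm $\A$, some $\D\in\CC(\Delta,\lambda)$ of size $n$ satisfies
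\[
\Pr\Big(\|\A(\D)-\hb(\D)\|\ge\frac{\Delta\nu_0}{1600\lambda}\Big)\ge\frac1{11}.
\]
This data set is right-censored, has fixed covariates and no ties, and has $\|\hb\|\le2\ln\Delta+1$.
\end{thm}

\begin{proof}
By the Gilbert--Varshamov bound, there is a set $\mathcal Z$ of at least $\max\{2,e^{(d-1)/8}\}$ unit vectors in $\R^{d-1}$ with pairwise distances at least $1$. For a large integer $N$, put
\[
m=\max\{1,\lfloor\nu_0/50\rfloor\},\quad r=\frac{3\Delta}4,\quad b=2\ln\frac r{\ln2}+\frac{mr}{2\lambda},\quad\sigma=\sqrt{\frac\lambda N}.
\]
For $z\in\mathcal Z$, the data set $\D_z$ has three groups, all at risk from the start.
\begin{itemize}
\item There are $\lfloor2\lambda b/\sigma\rfloor$ \emph{early} patients with covariate $\sigma e_1$. They fail first, one at a time.
\item There are $2N$ \emph{regular} patients of each of the $2d$ types $\pm\sigma e_1,\dots,\pm\sigma e_d$. In each of $N$ rounds, one patient of each type fails, one at a time. The rest are censored at the end.
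\item There are $m$ \emph{special} patients with covariate $x_z=(1,z)/2$. They are censored at the end.
\end{itemize}
We reach size $n$ by adding patients who are censored before the first failure.

Let $\beta_z=be_1-\frac{mr}{2\lambda}x_z$. Then $e^{\beta_z^\top x_z}\ln2=r$. Since $mr/(2\lambda)\le3/8$, we also have $\|\beta_z\|\le2\ln\Delta+0.9$. Consider $\beta$ within distance $1$ of $\beta_z$, and let $O^*$ hide fixed polynomials in $d,\Delta,\lambda$. A special patient has weight $e^{\beta^\top x_z}=O^*(1)$. Any other patient at risk has weight $1+\beta^\top x+O^*(1/N)$.

Suppose that $s$ regular patients are at risk at a regular failure. The counts of the types differ by at most one. Hence the weighted mean and covariance of the covariates in the risk set are
\[
\frac{\sigma^2}d\beta+\frac mse^{\beta^\top x_z}x_z+O^*(N^{-3/2})
\qquad\text{and}\qquad
\frac{\sigma^2}d\mathbb I+\frac mse^{\beta^\top x_z}x_zx_z^\top+O^*(N^{-3/2}).
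\]
At each of the $O^*(\sqrt N)$ early failures, both are $O^*(1/N)$. The covariates of all cases sum to $2\lambda be_1+O^*(N^{-1/2})$. Summing over $2dN<s\le4dN$, we obtain
\begin{align*}
\nabla L(\beta)&=2\lambda(\beta-be_1)+m(\ln2)e^{\beta^\top x_z}x_z+O^*(N^{-1/2}),\\
\nabla^2L(\beta)&\succeq\big(2\lambda-O^*(N^{-1/2})\big)\mathbb I.
\end{align*}
The main term of the gradient vanishes at $\beta_z$, so $\hb(\D_z)=\beta_z+O^*(N^{-1/2})$. Up to $O^*(N^{-1/2})$, the exposure at this point is $r$ for a special patient and at most $\ln2$ for everyone else. A polynomially large $N$ therefore gives $\D_z\in\CC(\Delta,\lambda)$ and $\|\hb(\D_z)-\beta_z\|\le m\Delta/(32\lambda)$. The points $\beta_z$ are at least $3m\Delta/(16\lambda)$ apart, so the estimates $\hb(\D_z)$ are at least $m\Delta/(8\lambda)$ apart.

Since $m\ge\nu_0/100$, an output with error below $\Delta\nu_0/(1600\lambda)$ identifies $z$. Any two of the data sets differ in $m$ records, so the Kullback--Leibler divergence of their outputs is at most $\max\{1,d/50\}$. We conclude with two standard testing bounds \cite{tsy}. If $d\le50$, the Bretagnolle--Huber inequality for two values of $z$ gives an error probability of at least $e^{-1}/4>1/11$. If $d>50$, Fano's inequality gives at least $1-\frac{d/50+\ln2}{(d-1)/8}>1/2$.
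\end{proof}

Take $\gamma=1/20$, so that $\nu=\Theta(\nu_0)$. Whenever the conditions of Theorems~\ref{thm:main} and~\ref{thm:lower} both hold, the minimax error on $\CC(\Delta,\lambda)$ at confidence $95\%$ is
\[
\Theta\Big(\frac{\Delta d}{\lambda\epsilon}\Big)\ \text{ under pure privacy},\qquad
\Theta\Big(\frac{\Delta\sqrt d}{\lambda\sqrt\rho}\Big)\ \text{ under zCDP}.
\]
The hard data sets have $\Delta\ge e^{(\|\hb\|-1)/2}$. An analysis that uses only $\lambda$ and a bound on $\|\hb\|$ therefore cannot avoid an exponential factor in the distance to $\hb$. We show next that the model is unlikely to produce large exposures.

\subsection{Comparison with Non-private Cox Regression}

We say that the data \emph{follow the model} with coefficients $\beta^*$ if the following holds at each successive failure time $t$. Given the past, the risk set $R_t$, its covariates and $k_t$, the set $E_t$ has the law of $S_t$ at $\beta^*$. This property defines the partial likelihood \cite{cox75}. It holds in both models \eqref{eq:model} for independent patients with independent censoring and entry. The patients need not be identically distributed. Let $\lambda^*=\lambda_{\min}(\nabla^2L(\beta^*))$.

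\begin{thm}\label{thm:model}
Suppose that the data follow the model. With probability at least $1-3\gamma$, the following implication holds. If $\lambda^*\ge C(d\ln n+\ln(1/\gamma))$, then $\hb$ exists and
\[
\D\in\CC\big(2\ln(n/\gamma),\ \lambda^*/6\big).
\]
If in addition there are no ties, the score condition of Theorem~\ref{thm:tv}(b) holds with $M=\ln(n^2/\gamma)+1$.
\end{thm}

\begin{proof}
All probabilities $p_{jt}$ in this proof are computed at $\beta^*$. Fix a patient $j$, and consider a process that starts at $1$. At each failure time with $j\in R_t$, it is multiplied by $e^{p_{jt}}$ if $j$ survives and by $0$ if $j$ fails. Since $(1-p)e^p\le1$, it is a nonnegative supermartingale. Its maximum is $e^{r_j(\beta^*)}$. The maximal inequality and a union bound give $\max_jr_j(\beta^*)\le\ln(n/\gamma)$, except with probability $\gamma$.

For each fixed $\beta$, the quantity $\exp(L(\beta^*)-L(\beta))$ is a product of at most $n$ conditional likelihood ratios, so it has mean $1$. The sphere $\|e\|=1/20$ has a $1/n$-net with at most $n^d$ points. Markov's inequality on the net and Lemma~\ref{lem:L}(a) show that, except with probability $\gamma$,
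\[
L(\beta^*+e)\ge L(\beta^*)-T\quad\text{for all }\|e\|=1/20,\qquad T=d\ln n+\ln(1/\gamma)+2.
\]
By Lemma~\ref{lem:L}(b), $L(\beta^*+2e)+L(\beta^*)-2L(\beta^*+e)\ge\lambda^*/2400$. Hence $L(\beta^*+2e)-L(\beta^*)\ge\lambda^*/2400-2T>0$. By convexity, $L$ has a unique minimizer, and it is within $1/10$ of $\beta^*$. Lemma~\ref{lem:L}(b) transfers the bounds on exposure and information to $\hb$.

Finally, at a time with one failure, the case $l$ has $p_{lt}<\gamma/n^2$ with conditional probability at most $\gamma/n$. Except with probability $\gamma$, we thus have $\theta_{jt}-\theta_{lt}=\ln(p_{jt}/p_{lt})\le\ln(n^2/\gamma)$ at all such times. Moving from $\beta^*$ to $\hb$ adds at most $1/5$.
\end{proof}

For fixed covariates, we can therefore run Algorithm~\ref{alg1} with the public value $\Delta=2\ln(n/\gamma)$. If $\lambda^*\ge6\lambda$ and the information conditions of Theorems~\ref{thm:main} and~\ref{thm:model} hold, then outside an event of probability $4\gamma$,
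\[
\|\tb-\hb\|=O\big(\nu\ln(n/\gamma)/\lambda\big).
\]
The constant is absolute. The coefficients, the baseline hazard, the censoring and the number of time intervals enter only through the information.

In the scaling of \cite{hy}, the information is of order $n/d$. With $\rho$ of order $\epsilon^2/\ln(1/\delta)$, our squared distance is $d^3/(n\epsilon)^2$ up to logarithmic factors. This is the privacy term of their minimax rate, now without the factor exponential in $\|\beta\|$ and without their conditions on the baseline and on the fraction at risk. The sampling error is that of $\hb$ itself, with no logarithmic loss.

Finally, let $d$ be fixed, let $\gamma=1/n$, and suppose that $\lambda^*/n$ is bounded away from zero with probability tending to one. If $\epsilon\sqrt n/\ln^6n\to\infty$, Algorithm~\ref{alg2} gives
\[
\|\tb-\hb\|=O_P\big(\ln^6n/(n\epsilon)\big)=o_P(n^{-1/2}).
\]
The purely private estimate thus inherits the limiting distribution and the semiparametric efficiency of $\hb$ whenever the classical results \cite{ag,bhhw} apply.

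\section{Conclusion}\label{sec7}

We determined, up to a constant factor, how closely a private algorithm can reproduce a well-determined Cox regression, and we attained this accuracy in polynomial time. The data enter the answer only through the largest exposure and the observed information. The same algorithm covers the discrete-time logit model, without the dependence on the number of intervals, the regularization bias or the inexact sampling of the first private approaches.

Some questions remain. Our lower bound concerns the distance to $\hb$, so it does not show that the factor $\log n$ is necessary for estimating $\beta^*$. For time-varying covariates, our bounds do not match up to constants, and the information condition still depends linearly on the norm of the coefficients. We have not optimized the constants or evaluated the algorithms on real data.

\end{document}
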